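# The rank of polynomial multi-task kernels in high dimension: the Fröberg–Iarrobino formula away from the threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task kernels built from the derivatives of a scalar kernel are designed to pool information between a function and its partial derivatives. We measure this pooling for the polynomial kernel of fixed degree $k$ in large dimension $d$. At each of any number of general points, all derivatives are observed up to an order at most $k-2$, which may vary from point to point. Firstly, we prove that the rank of the kernel matrix is exactly the value predicted by the Fröberg–Iarrobino conjecture, except possibly in a vanishing window around the interpolation threshold, where the error is $o(d^k)$. This includes the range of high orders, in which counting equations and unknowns gives the wrong answer. Secondly, for equal orders, we find the leading constant in the number of samples that determine a polynomial. Finally, for complex Gaussian points at a fixed relative distance below the threshold, we show that the top-order data matrix is well conditioned on its range, up to logarithmic factors.

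## 1 Introduction

Let $\mathbb N_m=\{1,\dots,m\}$ and let $\mathbf x=\{x_i:i\in\mathbb N_m\}\subseteq\mathbb R^d$ be a set of inputs. In many learning problems the object of interest at $x_i$ consists of a function value together with some of its derivatives. Ying and Campbell [23] treated these quantities as related tasks. From a scalar kernel $G$ they formed the multi-task kernel

$$\mathcal K(x,x')=\begin{pmatrix}G&(\nabla_{x'}G)^T\\ \nabla_xG&\nabla^2_{xx'}G\end{pmatrix},\tag{1}$$

whose reproducing kernel Hilbert space (RKHS) consists of pairs $(f,\nabla f)$. Their least square algorithm reduces to a linear system involving the block matrix $\mathcal K_{\mathbf x}=(\mathcal K(x_i,x_l))_{i,l}$. Derivative data are also used directly, in Gaussian process regression [20] and in Sobolev training [9].

The reason for preferring (1) to a diagonal kernel is that it shares information between tasks. The rate proved in [23] is the same for both kernels, so it does not say how much is shared. The most basic measure is the rank of $\mathcal K_{\mathbf x}$, which is the number of independent observations in the sample.

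For polynomial kernels and derivatives of arbitrary order, finding this rank is the multivariate Hermite interpolation problem. Counting equations does not solve it. For example, counting suggests that a quartic form is determined by its Hessians at about $d^2/12$ general points. We show that the correct number is $(1-\sqrt{2/3}+o(1))\,d^2/2$, which is about ten percent larger.

In this paper we compute the rank exactly when the degree is fixed, the dimension is large, and the sample is not close to the threshold at which it first determines the polynomial. The proof adds random points one at a time. Its main step shows that multiplication by a new random linear form satisfies an approximate commutation relation, uniformly over all polynomials left undetermined by the earlier samples. This forces the new point to contribute its full share of observations. The relation requires a spectral gap, and in turn it allows us to maintain that gap.

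The paper is organized as follows. Section 2 introduces the kernels and states the main theorems. Section 3 analyzes one new sample, and Section 4 proves stability. Section 5 derives the rank and the sample complexity. Two random matrix estimates are proved in the appendix.

### 1.1 Related work

For first derivatives, the rank is given by the Alexander–Hirschowitz theorem [3]. For higher derivatives, the duality of Emsalem and Iarrobino [11] turns the question into one about ideals generated by powers of linear forms. Iarrobino [16] conjectured that, with some exceptions, these ideals have the Hilbert series that Fröberg [12] had predicted for general forms; see also Chandler [8]. Boij and Lundqvist [6] recently showed that the full series is wrong for $m=d+c$ powers of any fixed exponent at least two, when $c\ge2$ is fixed and $d$ is large. Some restriction is therefore necessary.

The positive results closest to ours concern other ranges. Alexander and Hirschowitz [4] fix the dimension and the orders and let the degree grow. For fixed degree, the results of Brambilla, Dumitrescu and Postinghel [7] cover $O(d)$ multiple points. Nenashev [18] treats a common order $r$ and most sample sizes, but in large dimension his bounds require $k>2r$. In that range the answer is the naive count. Boij, Dannetun and Lundqvist [5] settle the same range in large dimension for every number of general forms. Results for general forms do not transfer to powers of linear forms. Our theorem concerns powers, allows unequal orders, and has no restriction $k>2r$.

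Several ingredients have earlier sources. The threshold polynomial of Corollary 8 is an instance of Shearer's polynomial, which also governs generic constraints on unsymmetrized tensor products [14, 19]. Our bound on a single diagram follows the separator method for graph matrices [2]. Section 4 uses the trace exponential method of [1], and Lemma 5 adapts a decoupling argument from [22]. Lemma 7 is a coarse restriction inequality of the type proved in [13, 15].

## 2 Multi-task kernels and derivative data

In this section we extend (1) to higher derivatives, identify the null space of the data, and state our results.

### 2.1 Kernels of higher order

Fix $k\ge2$ and let $G(x,x')=\langle x,x'\rangle^k$. Its RKHS consists of the forms of degree $k$. We write $N_j=\binom{d+j-1}{j}\le d^j$.

**Definition 1** *Given orders $r_i\in\{0,\dots,k-2\}$, the multi-task kernel matrix is*

$$\mathcal K_{\mathbf x}=\big(\partial_x^\mu\partial_{x'}^{\mu'}G(x_i,x_l)\big)_{(i,\mu),(l,\mu')},\qquad|\mu|\le r_i,\ |\mu'|\le r_l .$$

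*The exponent of sample $i$ is $a_i=k-r_i$, and $m_a$ is the number of samples with exponent $a$.*

Let $\mathcal P_j$ be the space of complex forms of degree $j$ in $z_1,\dots,z_d$. We make the monomials orthogonal, with $\|z^\mu\|^2=\mu!$. For $x\in\mathbb C^d$, let $\ell_x$ denote both the form $\sum_px^pz_p$ and multiplication by it. Its adjoint is $\partial_x=\sum_p\overline{x^p}\,\partial/\partial z_p$. Define

$$I_j=\sum_i\ell_{x_i}^{a_i}\mathcal P_{j-a_i},\qquad H_j=\mathcal P_j\ominus I_j,\qquad S_j=\sum_i\ell_{x_i}^{a_i}\partial_{x_i}^{a_i}\ \text{ on }\mathcal P_j .$$

Spaces of negative degree are zero. The operator $S_j$ has range $I_j$ and kernel $H_j$. Let $\Pi_j$ be the orthogonal projection onto $H_j$, let $h_j=\dim H_j$, and let $S_j^+$ be the pseudo-inverse.

The matrix $\mathcal K_{\mathbf x}$ is the Gram matrix of the functionals $f\mapsto\partial^\mu f(x_i)$. For $f\in\mathcal P_k$ we have

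$$\langle z^\mu\ell_x^{k-|\mu|},f\rangle=(k-|\mu|)!\;\partial^\mu f(\bar x).$$

For real inputs the representers of these functionals therefore span $I_k$, and

$$\operatorname{rank}\mathcal K_{\mathbf x}=N_k-h_k.\tag{2}$$

The number $h_k$ takes its minimum outside a proper algebraic subset of $(\mathbb C^d)^m$. Inputs outside this subset are called *general*. Independent inputs with a density on $\mathbb R^d$, or on $\mathbb C^d$, are general almost surely.

Two variants reduce to this setting. The kernel $(1+\langle x,x'\rangle)^k$ corresponds to the inputs $(1,x_i)$ in dimension $d+1$. A sample of order $k-1$ has exponent one and just removes one variable.

### 2.2 Main results

Define $\chi_j$ by

$$\sum_{j\ge0}\chi_jt^j=(1-t)^{-d}\prod_{i\in\mathbb N_m}(1-t^{a_i}).\tag{3}$$

Set $\chi_j^+=\chi_j$ if $\chi_0,\dots,\chi_j$ are all positive, and $\chi_j^+=0$ otherwise. The Fröberg–Iarrobino formula is $h_k=\chi_k^+$.

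Adding a sample of exponent $a$ replaces $\chi_j$ by $\chi_j-\chi_{j-a}$, and deleting one multiplies (3) by $1+t^a+t^{2a}+\cdots$. This gives the following monotonicity property.

**(M)** If $\chi_0,\dots,\chi_k>0$, then deleting samples cannot decrease any of these numbers. In particular, keeping only the samples of exponent $a$ shows that $m_a<N_a$.

**Theorem 2** *For every $k\ge2$ and $\varepsilon>0$ there is $d_0$ with the following property. Let $d\ge d_0$, let $m$ and $r_1,\dots,r_m\in\{0,\dots,k-2\}$ be arbitrary, and let the inputs be general. Then*

$$\operatorname{rank}\mathcal K_{\mathbf x}=N_k-\chi_k^+,$$

*except possibly in the critical case, where $\chi_0,\dots,\chi_{k-1}>0$ and $|\chi_k|<\varepsilon d^k$. If the equality fails, then $h_k<\varepsilon d^k$.*

The main part of Theorem 2 comes from a quantitative statement.

**Theorem 3** *For every $k\ge2$ and $\varepsilon,\delta\in(0,1)$ there are $C$ and $d_0$ with the following property. Let $d\ge d_0$, let all $r_i\le k-2$, and suppose that $\chi_j\ge\varepsilon d^j$ for $0\le j\le k$. Let the $x_i$ be independent circular complex Gaussian vectors with covariance $I/d$. Then, with probability at least $1-\delta$, for every $j\le k$ we have*

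$$h_j=\chi_j,\qquad\operatorname{tr}S_j^+\le Cd^j,$$

*and all nonzero eigenvalues of $S_j$ lie in $[(C\log d)^{-1},\,C\sqrt{\log d}\,]$.*

To interpret this, note that

$$\langle f,S_kf\rangle=\sum_i(a_i!)^2\sum_{|\mu|=r_i}\frac{|\partial^\mu f(\bar x_i)|^2}{\mu!}.$$

Thus $S_k$ is the normal matrix of the top-order observations, with weights depending only on $k$. The quantity $\operatorname{tr}S_k^+$ is the total variance of the minimum norm least square estimator when these weighted observations carry unit white noise.

## 3 The effect of one new sample

Throughout Sections 3 and 4 we assume the hypotheses of Theorem 3. By (M), they hold for every initial segment of the sample, and $m_a\le d^a$. Constants $c,C>0$ depend only on $k$ and $\varepsilon$. All $o(1)$ terms are uniform in the number of samples and their orders.

In this section all spaces and operators refer to the first $n$ samples, and $x$ is an independent input with the same Gaussian law. We use two elementary facts:

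$$\|\ell_xf\|\le\sqrt k\,\|x\|\,\|f\|\quad(\deg f<k),\qquad
\mathbb E_x\,\ell_x^a\partial_x^a=\frac{a!\,j!}{(j-a)!}\,d^{-a}I\quad\text{on }\mathcal P_j\ \ (a\le j).\tag{4}$$

The following proposition is the key estimate. Its proof is given in the appendix.

**Proposition 1** *Let $1\le j\le k$ and let $0\le L\le(\log d)^{0.95}$ be an integer. There are deterministic real numbers $\alpha,\beta$, with $|\alpha|+|\beta|\le d^{o(1)}$, such that*

$$\mathcal E_{j,L}=\sup_{s\in H_{j-1},\ \|s\|\le1}\Big|\langle\ell_xs,S_j^L\ell_xs\rangle-\alpha\|s\|^2-\beta\|\partial_xs\|^2\Big|$$

*satisfies $(\mathbb E\,\mathcal E_{j,L}^q)^{1/q}\le d^{-1/2+o(1)}$ for every fixed $q$. The expectation is over $x$ and the samples.*

Fix $\Lambda\ge1$, and put $\lambda_-=(\log d)^{-1.1}$ and $\lambda_+=(\log d)^{0.6}$. We call the first $n$ samples *good* if the following hold for all $j\le k$.

- **(a)** $h_j=\chi_j$, where $\chi_j$ is computed from these $n$ samples.
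- **(b)** $\operatorname{tr}S_j^+\le\Lambda d^j$.
- **(c)** The nonzero spectrum of $S_j$ lies in $[\lambda_-,\lambda_+]$.
- **(d)** $\mathbb E_x\,\mathcal E_{j,L}^{16k}\le d^{-4k}$ for all $j,L$ in Proposition 1.

**Lemma 4** *Suppose that the first $n$ samples are good and $d$ is large. With probability at least $1-d^{-2k+o(1)}$ over $x$, for all $1\le a\le j\le k$ and all $s\in H_{j-a}$,*

$$\|\Pi_j\ell_x^as\|^2\ge c\|s\|^2,\qquad\langle\ell_x^as,S_j^+\ell_x^as\rangle\le C\Lambda\|s\|^2.\tag{5}$$

**Proof:** We first approximate $\Pi_j$ and $S_j^+$ by polynomials in $S_j$. Let $T_L$ be the Chebyshev polynomial of degree $L=\lceil(\log d)^{0.9}\rceil$, and set

$$P(y)=T_L\Big(\frac{\lambda_++\lambda_--2y}{\lambda_+-\lambda_-}\Big)\Big/T_L\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big),\qquad Q(y)=\frac{(1-P(y))^2}{y}.$$

Then $P(0)=1$, and $Q$ is a polynomial with $Q(0)=0$. On $[\lambda_-,\lambda_+]$ we have

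$$|P|\le2\exp\big(-2L\sqrt{\lambda_-/\lambda_+}\big)\le2\exp\big(-2(\log d)^{0.05}\big).$$

By (c), both $\|P(S_j)-\Pi_j\|$ and $\|Q(S_j)-S_j^+\|$ are $o(1)$. The two polynomials have degree at most $2L$, and the absolute values of their coefficients sum to at most $C^L=d^{o(1)}$.

Write $[f]=\langle f,S_j^+f\rangle^{1/2}$ for $f\in\mathcal P_j$. Proposition 1 and (d) give numbers $\alpha,\beta,\alpha',\beta'$ of absolute value at most $d^{o(1)}$, independent of $x$, such that for all $s\in H_{j-1}$,

$$\big|\,\|\Pi_j\ell_xs\|^2-\alpha\|s\|^2-\beta\|\partial_xs\|^2\big|\le\eta(x)\|s\|^2,\tag{6}$$

$$\big|\,[\ell_xs]^2-\alpha'\|s\|^2-\beta'\|\partial_xs\|^2\big|\le\eta(x)\|s\|^2.\tag{7}$$

Here $\eta(x)=o(1)\|x\|^2+d^{o(1)}\max_{L'}\mathcal E_{j,L'}$. Thus $\mathbb E_x\eta^2=o(1)$. Apply Markov's inequality to each $\mathcal E_{j,L'}$ at level $d^{-1/8}$. Outside an event of probability $d^{-2k+o(1)}$, we get $\eta=o(1)$ and $\|x\|\le2$.

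We estimate the four coefficients by taking traces. Let $X_j=\Pi_j\ell_x:H_{j-1}\to H_j$. Since $\ell_xI_{j-1}\subseteq I_j$, we have

$$X_j^*=\partial_x|_{H_j},\qquad X_j\cdots X_{j-a+1}=\Pi_j\ell_x^a|_{H_{j-a}}.\tag{8}$$

Put $\rho_j=jh_j/(d\,h_{j-1})$. By (a), $\varepsilon\le\rho_j\le k/\varepsilon$.

Sum (6) and (7) over an orthonormal basis of $H_{j-1}$ and average over $x$. By (4) and (8),

$$\mathbb E_x\sum_s\|X_js\|^2=\rho_jh_{j-1},\qquad\mathbb E_x\sum_s\|\partial_xs\|^2=\frac{j-1}{d}h_{j-1},\qquad0\le\mathbb E_x\sum_s[\ell_xs]^2\le\frac jd\operatorname{tr}S_j^+ .$$

Consequently

$$\alpha=\rho_j+o(1),\qquad-o(1)\le\alpha'\le C\Lambda.\tag{9}$$

If $j=1$, then $\partial_xs=0$ and we may take $\beta=\beta'=0$. If $j\ge2$, substitute $s=X_{j-1}v$, sum over an orthonormal basis of vectors $v\in H_{j-2}$, and average over $x$. The total error in (6) and (7) is $o(h_{j-2})$. Moreover,

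$$\mathbb E_x\sum_v\|X_{j-1}v\|^2=\rho_{j-1}h_{j-2},\qquad\Xi:=\mathbb E_x\sum_v\|X_{j-1}^*X_{j-1}v\|^2\ge\rho_{j-1}^2h_{j-2},$$

where the inequality is Cauchy–Schwarz. By (4) with $a=2$,

$$\mathbb E_x\sum_v\|X_jX_{j-1}v\|^2=\frac{2j(j-1)}{d^2}\,h_j=2\rho_j\rho_{j-1}h_{j-2}.$$

The $\alpha$ term accounts for only half of this. Hence $\beta\,\Xi=(\rho_j\rho_{j-1}+o(1))h_{j-2}$, and so $\beta>0$.

To bound $\beta'$, we use the variational formula

$$[f]^2=\min\Big\{\sum_i\|g_i\|^2:\ \sum_i\ell_{x_i}^{a_i}g_i=(I-\Pi_j)f\Big\}.$$

Multiplying such a representation by $\ell_x$ shows that, for $f\in\mathcal P_{j-1}$,

$$[\ell_x(I-\Pi_{j-1})f]\le\sqrt k\,\|x\|\,[f].\tag{10}$$

In particular, $[\ell_xX_{j-1}v]\le[\ell_x^2v]+\sqrt k\|x\|[\ell_xv]$. Using (4), (b) and $\mathbb E\|x\|^2xx^*\preceq2I/d$, we obtain

$$\mathbb E_x\sum_v[\ell_xX_{j-1}v]^2\le Cd^{-2}\operatorname{tr}S_j^++Cd^{-1}\operatorname{tr}S_{j-1}^+\le C\Lambda h_{j-2}.$$

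Together with (9) and the lower bound on $\Xi$, this gives $\beta'\le C\Lambda$.

Outside the exceptional event, (6) and (7) now give $\|X_js\|^2\ge\frac\varepsilon2\|s\|^2$ and $[\ell_xs]^2\le C\Lambda\|s\|^2$, for every $j\le k$ and $s\in H_{j-1}$. The first inequality in (5) follows from (8). The second follows by iterating $[\ell_xf]\le[\ell_x\Pi_{j-1}f]+2\sqrt k\,[f]$, which is a consequence of (10). ■

## 4 Stability analysis

In this section we show that the samples remain good until all of them have been added. The upper end of the spectrum is controlled by the next lemma, which is proved in the appendix.

**Lemma 5** *If $m_a\le d^a$ for all $a$, then $\mathbb E\|S_j\|\le C\sqrt{\log d}$ for $j\le k$.*

For the lower end, fix $j$. Let $A_n$ be the inverse of $S_j$ on its range after $n$ samples. Write $x=x_{n+1}$ and $a=a_{n+1}$. If $a>j$, the new sample does not affect degree $j$. Otherwise, define

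$$Y=\ell_x^a|_{H_{j-a}},\qquad T=(S_j^+)^{1/2}Y,\qquad\Delta=\tfrac2c\,TT^*,$$

where $c$ is the constant in (5), and $H_{j-a}$ and $S_j$ refer to the first $n$ samples. We regard $\Delta$ as an operator on $I_j$. Since $YY^*\preceq\ell_x^a\partial_x^a$, equation (4) gives a constant $C_0=C_0(k,\varepsilon)$ with

$$2\,\mathbb E_x\Delta\preceq C_0d^{-a}A_n.\tag{11}$$

**Lemma 6** *If (5) holds, then the new sample reduces $h_j$ by exactly $h_{j-a}$, and $\|\Delta\|\le C\Lambda$. Moreover, for every increasing $\psi:[0,\infty)\to[0,\infty)$,*

$$\operatorname{tr}\psi(A_{n+1})\le\operatorname{tr}\psi(A_n+\Delta)+d^{j-a}\psi(2/c).\tag{12}$$

**Proof:** The new range is $I_j+YH_{j-a}$. Put $Y_0=\Pi_jY$. By (5), $Y_0^*Y_0\succeq cI$, so this sum is direct and $Y$ is injective. This proves the first assertion. The bound on $\Delta$ is the second half of (5).

Define $B(v,s)=S_j^{1/2}v+Ys$. This is a bijection from $I_j\oplus H_{j-a}$ onto the new range. The new operator $S_j+\ell_x^a\partial_x^a$ dominates $BB^*$. Hence the ordered eigenvalues of $A_{n+1}$ are bounded by those of $(B^*B)^{-1}$. From

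$$\|B(v,s)\|^2=\|S_j^{1/2}(v+Ts)\|^2+\|Y_0s\|^2$$

we find

$$(B^*B)^{-1}=\begin{pmatrix}A_n&0\\0&0\end{pmatrix}+\begin{pmatrix}-T\\I\end{pmatrix}(Y_0^*Y_0)^{-1}\begin{pmatrix}-T\\I\end{pmatrix}^{*}\preceq\begin{pmatrix}A_n+\Delta&0\\0&\frac2cI\end{pmatrix}.$$

This proves (12). ■

**Proof of Theorem 3:** Say that step $n+1$ *succeeds* if $x_{n+1}$ satisfies (5). Let $\mathcal G_n$ be the event that the segments of lengths $0,\dots,n-1$ are good and steps $1,\dots,n$ succeed. It is determined by the first $n$ samples. By Lemma 6, property (a) holds at time $n$ on $\mathcal G_n$.

Choose $R=C\Lambda$ to exceed both $2/c$ and the bound on $\|\Delta\|$. Since $\sum_id^{-a_i}\le k$, the numbers

$$\gamma_n=\prod_{i\le n}(1+C_0d^{-a_i})^{-1}$$

lie in $[e^{-C_0k},1]$. For each $j$, define

$$U_n=1_{\mathcal G_n}\,\gamma_n\operatorname{tr}A_n,\qquad V_n=1_{\mathcal G_n}\operatorname{tr}\exp(\gamma_nA_n/R).$$

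Both start at zero, because $I_j$ is initially zero. Equations (11) and (12) give

$$\mathbb E_xU_{n+1}\le U_n+Cd^{j-a_{n+1}}.$$

The same inequality holds for $V_n$. To see this, put $\sigma=\gamma_{n+1}/R$. After a successful step, $0\preceq\sigma\Delta\preceq I$. The Golden–Thompson inequality then gives

$$\operatorname{tr}e^{\sigma(A_n+\Delta)}\le\operatorname{tr}\big[e^{\sigma A_n}(I+2\sigma\Delta)\big].$$

The right side is nonnegative for every $x$. By (11), its expectation is at most

$$\operatorname{tr}\big[e^{\sigma A_n}(I+C_0d^{-a}\sigma A_n)\big]\le\operatorname{tr}e^{\gamma_nA_n/R}.$$

The claim now follows from (12).

Adding $C\sum_{i>n}d^{j-a_i}$ to $U_n$ or $V_n$ thus produces a nonnegative supermartingale with initial value at most $Cd^j$. Here $C$ does not depend on $\Lambda$. By the maximal inequality, outside an event of probability $C/\Lambda+o(1)$, we have $U_n\le e^{-C_0k}\Lambda d^j$ and $V_n\le d^{k+1}$ for all $n$ and $j$. On $\mathcal G_n$ these bounds imply

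$$\operatorname{tr}A_n\le\Lambda d^j,\qquad\|A_n\|\le C\Lambda\log d.\tag{13}$$

We exclude three further events.

1. Some $\|S_j\|$ exceeds $\Lambda\sqrt{\log d}$ at some time. Since $S_j$ increases with $n$, Lemma 5 bounds the probability by $C/\Lambda$.
2. Property (d) fails at some time. By Proposition 1 and Markov's inequality, this has probability at most $(m+1)d^{-4k+o(1)}$.
3. A step taken from a good segment does not succeed. By Lemma 4, this has probability at most $m\,d^{-2k+o(1)}$.

The last two probabilities are $o(1)$, since $m\le kd^k$.

Outside the excluded events, and for large $d$, the event $\mathcal G_n$ implies that the first $n$ samples are good. If $n<m$, it therefore implies $\mathcal G_{n+1}$. By induction $\mathcal G_m$ holds, and (a), (13) and the bound on $\|S_j\|$ give all the assertions. It remains to choose $\Lambda$ so that the excluded probability is below $\delta$. ■

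## 5 Rank and sample complexity

We now pass from samples below the threshold to arbitrary samples.

### 5.1 Computation of the rank

The next lemma shows that a small null space is removed by few additional samples.

**Lemma 7** *Let $J\subseteq\mathcal P_k$ be a subspace of codimension $h$, and let $1\le a\le k$. There are at most $\lceil k\cdot k!\,h^{a/k}\rceil$ linear forms $\ell_i$ such that $J+\sum_i\ell_i^a\mathcal P_{k-a}=\mathcal P_k$.*

**Proof:** Suppose that $h\ge1$, and order the monomials lexicographically. We use the theorem on generic initial ideals in characteristic zero [10, Theorems 15.20 and 15.23]. After a general change of coordinates, the set of leading monomials of $J$ is closed under replacing a variable by one of smaller index. The other $h$ monomials of degree $k$ form a basis $\mathcal M$ of $\mathcal P_k/J$. This basis is closed under replacing a variable by one of larger index.

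Let $\mathcal D$ be the set of monomials of degree $k-a$ that divide a member of $\mathcal M$. Then $z_d^a\mathcal D\subseteq\mathcal M$. Adding $z_d^a\mathcal P_{k-a}$ to $J$ therefore reduces the codimension by at least $|\mathcal D|$.

Consider the tuples in $\mathbb N_d^k$ whose associated monomials belong to $\mathcal M$. There are at least $h$ of them. Each projection of this set onto $k-a$ coordinates has at most $k!\,|\mathcal D|$ elements. The Loomis–Whitney inequality gives $|\mathcal D|\ge h^{1-a/k}/k!$. By concavity, $h^{a/k}$ drops by at least $1/(k\cdot k!)$. Repeating the step proves the lemma. ■

For $p=(p_2,\dots,p_k)$ with nonnegative entries, define $Z_j(p)$ by

$$\sum_jZ_j(p)t^j=\exp\Big(t-\sum_ap_at^a\Big).$$

If $m_a/d^a\to p_a$ for all $a$, then replacing $t$ by $t/d$ in (3) shows that $\chi_j/d^j\to Z_j(p)$. Differentiation gives

$$jZ_j=Z_{j-1}-\sum_aa\,p_aZ_{j-a},\qquad\frac{\partial Z_j}{\partial p_a}=-Z_{j-a}.\tag{14}$$

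**Proposition 2** *Let $d\to\infty$ with $m_a/d^a\to p_a$ for $2\le a\le k$, and let the inputs be general. Let $\theta_*\in(0,\infty]$ be the first positive zero of $\theta\mapsto Z_k(\theta p)$. For large $d$ the following hold.*

1. *If $\theta_*>1$, then $h_k=\chi_k^+>0$.*
2. *If $\theta_*<1$, then $h_k=\chi_k^+=0$.*
3. *If $\theta_*=1$, then $\chi_0,\dots,\chi_{k-1}>0$, and $h_k$ and $\chi_k$ are both $o(d^k)$.*

**Proof:** We first show that

$$Z_j(\theta p)>0\quad\text{for all }j<k\text{ and all finite }\theta\in[0,\theta_*].\tag{15}$$

Otherwise, take the first $\theta$ at which one of these functions vanishes, and the least index $j$ for which it does. Some $a\le j$ has $p_a>0$, since otherwise $Z_j=1/j!$. The recurrence in (14) then gives $Z_{j+1}(\theta p)<0$. This is impossible, because $Z_{j+1}$ is positive at all smaller values of $\theta$.

If $\theta_*>1$, then all $Z_j(p)$ with $j\le k$ are positive, and Theorem 3 applies. It gives $h_k=\chi_k$ with positive probability, and hence for general inputs.

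Now suppose that $\theta_*\le1$. For $\theta<\theta_*$, retain $\lfloor\theta m_a\rfloor$ samples of each exponent $a$. By the first case, their null space in degree $k$ has dimension $(Z_k(\theta p)+o(1))d^k$. Letting $\theta\uparrow\theta_*$ shows that $h_k=o(d^k)$. Together with (15), this proves the third case.

If $\theta_*<1$, fix $a$ with $p_a>0$, and choose $\theta<\theta_*$ such that

$$k\cdot k!\,Z_k(\theta p)^{a/k}<(1-\theta_*)p_a .$$

By Lemma 7, the unused samples of exponent $a$ can be placed so that $h_k=0$. The same then holds for general inputs. Finally, (14) and (15) show that $Z_k(\theta p)<0$ just to the right of $\theta_*$. Some subsample therefore has $\chi_k<0$, and (M) gives $\chi_k^+=0$ for the full sample. ■

**Proof of Theorem 2:** If $m_a\ge N_a$ for some $a$, then the corresponding general powers span $\mathcal P_a$. Thus $h_k=0$, and $\chi_k^+=0$ by (M). Any sequence of counterexamples with $d\to\infty$ must therefore satisfy $m_a\le d^a$ for all $a$. It has a subsequence along which every $m_a/d^a$ converges. This contradicts Proposition 2 and (2). ■

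### 5.2 The gain from pooling

Suppose that all samples have the same order $r\le k-2$, and put $a=k-r$. Each derivative of order $r$ is a form of degree $a$. A diagonal kernel learns these forms separately, and so needs $N_a$ samples to determine them.

**Corollary 8** *Fix $k$ and $r\le k-2$. Let $\tau_{k,a}$ be the smallest positive root of*

$$M_k(\tau)=\sum_{0\le i\le k/a}\frac{k!\,(-\tau)^i}{i!\,(a!)^i\,(k-ai)!}.$$

*As $d\to\infty$, the least number of general samples of order $r$ that determine every form of degree $k$ is $(\tau_{k,a}+o(1))N_a$. The gain $1/\tau_{k,a}$ equals $\binom kr$ if $k>2r$, and is strictly smaller if $k\le2r$.*

**Proof:** Take $p_a=\tau/a!$ and all other entries of $p$ zero. Then $k!\,Z_k(p)=M_k(\tau)$, so the first assertion follows from Proposition 2. By (14), $M_k'=-\binom kaM_{k-a}$. If $k>2r$, then $M_{k-a}=1$. Otherwise, (14) and (15) give $M_{k-a}<1$ on $(0,\tau_{k,a}]$. Integrating from $0$ to $\tau_{k,a}$ proves the second assertion. ■

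| degree $k$, order $r$ | $k\ge3,\ r=1$ | $4,\ 2$ | $5,\ 3$ | $6,\ 3$ |
|---|---|---|---|---|
| gain suggested by counting | $k$ | $6$ | $10$ | $20$ |
| true limiting gain | $k$ | $3+\sqrt6$ | $5+\sqrt{10}$ | $10+3\sqrt{10}$ |

Table 1: Reduction in sample size relative to a diagonal kernel.

We can also treat all degrees at once.

**Corollary 9** *Fix $a\ge2$ and let $d\to\infty$. For all but $o(N_a)$ of the integers $m\le N_a$, the quotient of $\mathbb C[z_1,\dots,z_d]$ by the $a$-th powers of $m$ general linear forms has Hilbert series $\sum_j\chi_j^+t^j$.*

**Proof:** We have $\tau_{a,a}=1$, and (15) shows that $\tau_{k,a}$ strictly decreases with $k$. At $p_a=\tau_{k,a}/a!$, the recurrence (14) gives $jZ_j\le Z_{j-1}$ for $j\le k$. It also gives

$$a\,p_aZ_{k-a}=Z_{k-1}\le\frac{Z_{k-a}}{k-1}.$$

Thus $\tau_{k,a}\to0$.

Suppose that $m/N_a$ converges to a point of $(\tau_{k+1,a},\tau_{k,a})$. Proposition 2 gives $h_j=\chi_j^+$ for $a\le j\le k$, and $h_{k+1}=\chi_{k+1}^+=0$. Equality in the other degrees is immediate. By compactness, equality holds uniformly on compact subsets of these intervals. Their union has full measure in $[0,1]$. ■

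## 6 Conclusions

We determined the rank of polynomial multi-task kernel matrices of fixed degree in high dimension, for derivative data of mixed orders, outside a vanishing critical window. This proves the Fröberg–Iarrobino formula in that regime. It also quantifies the pooling that motivated the kernel (1). The limiting gain is a factor $k$ for gradients when $k\ge3$, and it falls below the naive count once the order reaches half the degree.

Inside the critical window we obtain the rank only up to $o(d^k)$. The rank statements hold for real inputs, but the spectral bounds are proved only for complex Gaussian inputs. It remains to close the window, to remove the logarithms in Theorem 3, and to find how fast the degree may grow with the dimension.

## References

[1] R. Ahlswede & A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 2002.

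[2] K. Ahn, D. Medarametla & A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[3] J. Alexander & A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4, 1995.

[4] J. Alexander & A. Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. *Invent. Math.* 140, 2000.

[5] M. Boij, E. Dannetun & S. Lundqvist. Independence of generic forms and the Fröberg conjecture. arXiv:2605.03872, 2026.

[6] M. Boij & S. Lundqvist. On the Hilbert series of ideals generated by general linear forms. arXiv:2608.22823, 2026.

[7] M. C. Brambilla, O. Dumitrescu & E. Postinghel. On a notion of speciality of linear systems in $\mathbb P^n$. *Trans. Amer. Math. Soc.* 367, 2015.

[8] K. A. Chandler. The geometric interpretation of Fröberg–Iarrobino conjectures on infinitesimal neighbourhoods of points in projective space. *J. Algebra* 286, 2005.

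[9] W. M. Czarnecki, S. Osindero, M. Jaderberg, G. Świrszcz & R. Pascanu. Sobolev training for neural networks. *NIPS*, 2017.

[10] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry.* Springer, 1995.

[11] J. Emsalem & A. Iarrobino. Inverse system of a symbolic power I. *J. Algebra* 174, 1995.

[12] R. Fröberg. An inequality for Hilbert series of graded algebras. *Math. Scand.* 56, 1985.

[13] M. Green. Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. *Lecture Notes in Math.* 1389, 1989.

[14] K. He, Q. Li, X. Sun & J. Zhang. Quantum Lovász local lemma: Shearer's bound is tight. *STOC*, 2019.

[15] J. Herzog & D. Popescu. Hilbert functions and generic forms. *Compositio Math.* 113, 1998.

[16] A. Iarrobino. Inverse system of a symbolic power III: thin algebras and fat points. *Compositio Math.* 108, 1997.

[17] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

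[18] G. Nenashev. A note on Fröberg's conjecture for forms of equal degrees. *C. R. Math.* 355, 2017.

[19] O. Sattath, S. C. Morampudi, C. R. Laumann & R. Moessner. When a local Hamiltonian must be frustration-free. *PNAS* 113, 2016.

[20] E. Solak, R. Murray-Smith, W. E. Leithead, D. J. Leith & C. E. Rasmussen. Derivative observations in Gaussian process models of dynamic systems. *NIPS*, 2002.

[21] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[23] Y. Ying & C. Campbell. Learning coordinate gradients with multi-task kernels. *COLT*, 2008.

## Appendix

We identify $\mathcal P_j$ isometrically with the symmetric tensors in $(\mathbb C^d)^{\otimes j}$. Under this identification,

$$\ell_xs=\sqrt j\,\operatorname{Sym}(x\otimes s),\qquad\ell_x^a\partial_x^a=a!\sum_{A\subseteq\mathbb N_j,\ |A|=a}(xx^*)^{\otimes A}.\tag{16}$$

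The operator $(xx^*)^{\otimes A}$ acts by $xx^*$ on each factor in $A$ and by the identity on the others.

### Proof of Proposition 1

We expand the quadratic form into diagrams. We then show that each diagram is small, has the required form, or can be eliminated using $s\in H_{j-1}$. Put $\nu=j-1$.

**Expansion.** The sum in (16) commutes with permutations of the tensor factors. Hence

$$\langle\ell_xs,S_j^L\ell_xs\rangle=\sum_{p=1}^j\langle s\otimes_px,\,S_j^L(x\otimes s)\rangle,\tag{17}$$

where $s\otimes_px$ has $x$ inserted in position $p$. Expanding $S_j^L$ selects, at each *time* $l\in\mathbb N_L$, a sample $i_l$ and a set $A_l$ of size $a_{i_l}$. We call this factor a *gate*. It has $|A_l|$ *in-ports*, each carrying a coordinate of $\bar x_{i_l}$, and $|A_l|$ *out-ports*, each carrying a coordinate of $x_{i_l}$.

Group together the gates that use the same sample. Each group is a *sample node* $u$, with an exponent $a_u$. The vector $x$ forms a further node, called $0$, with one out-port at time $0$ and one in-port at time $L+1$. The right copy of $s$ supplies $\nu$ *inputs* at time $0$. The left copy supplies $\nu$ *outputs* at time $L+1$. Each summed coordinate index is a *wire*. It runs from an input or out-port to an in-port or output at a strictly later time.

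We use two standard facts about Wick products of Gaussian variables [17, Chapter 3].

- A monomial is a sum over partial matchings of its factors. Each term is the product of the covariances of the matched pairs, multiplied by the Wick product of the remaining factors.
- The expectation of a product of Wick products is the sum of the covariance products over complete matchings that have no pair inside a single Wick product.

Apply the first fact at every node. A pair with nonzero covariance consists of an in-port and an out-port. It contributes $1/d$ and joins their two wires.

A *diagram* $D$ specifies $p$, the sets $A_l$, the grouping into nodes, and the partial matchings. Summing over all assignments of distinct samples, with the required exponents, to its sample nodes gives an operator $W_D$ on $(\mathbb C^d)^{\otimes\nu}$. Then (17) is the sum of the terms $\langle s,W_Ds\rangle$ with weights $\prod_l|A_l|!$. The total weight is $\exp(O(1+L\log(L+2)))=d^{o(1)}$.

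Once the wires are joined, they form $n_{\rm loop}$ closed loops and some directed *edges*. Each loop contributes a factor $d$. Let $b_u$ be the number of unmatched in-ports at $u$, which is also its number of unmatched out-ports. A node is *alive* if $b_u>0$, and *dead* otherwise. Let $U$ and $U'$ be the sets of alive and dead sample nodes. Then

$$W_D=w_DM_D,\qquad0\le w_D\le d^{\,n_{\rm loop}-n_{\rm pair}+\sum_{u\in U'}a_u}.\tag{18}$$

Here $n_{\rm pair}$ is the number of matched pairs. The deterministic factor $w_D$ includes the number of assignments to the dead nodes. The matrix $M_D$ is the sum of the remaining Wick products over the edge indices and over assignments of distinct samples to $U$.

Set $\omega=1$ if node $0$ is alive and lies on a directed cycle of edges, and $\omega=0$ otherwise.

**Lemma 10** *For every fixed $q'$,*

$$\big(\mathbb E\|M_D\|^{q'}\big)^{2/q'}\le d^{\,\sum_{u\in U}(a_u-b_u)_+-\omega+o(1)}.$$

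**Proof:** Put $b=b_0+\sum_{u\in U}b_u\le kL+1$. There are $\nu+b$ edges. Give weight $1$ to each edge, weight $a_u$ to each $u\in U$, and weight $0$ to node $0$. The total weight is $\Omega=\sum_Ua_u+\nu+b$. A *separator* is a set of edges and alive nodes that meets every directed path from an input to an output. Let $\kappa\le\nu$ be the least weight of a separator.

Expand $\mathbb E\operatorname{tr}(M_DM_D^*)^q$ using $2q$ numbered copies of the diagram. There are at most $(2qb)!$ complete matchings with nonzero contribution. Each pairs ports from different copies and carries the factor $d^{-2qb}$.

A matching, together with the trace, identifies nodes into classes and edges into classes. Every class meets at least two copies. If the classes have total weight $w$, there are at most $d^w$ choices of their indices, because $m_a\le d^a$.

Call an edge or node in a copy *old* if its class meets an earlier copy, and *recurring* if its class meets a later copy. Every element has at least one of these properties. In each copy other than the first and last, the elements with both properties form a separator. Indeed, on a path from an input to an output, one end edge is old and the other is recurring. Consecutive elements share a port, which is matched either to an earlier or to a later copy. They are therefore both old or both recurring. Some element of the path must then have both properties.

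Each class contains an element that is not old and a different element that is not recurring. It follows that $2w\le2q\Omega-(2q-2)\kappa$. Hence

$$\mathbb E\operatorname{tr}(M_DM_D^*)^q\le(2qb)!\;d^{\,\kappa+q(\sum_Ua_u-b+\nu-\kappa)}.\tag{19}$$

Every node has equal in-degree and out-degree. There are therefore $\nu$ edge-disjoint directed trails from inputs to outputs, and at most $b_u$ of them meet node $u$. If $\omega=1$, we remove a cycle through node $0$ before choosing the trails, so that none meets node $0$. Every trail meets a minimum separator. Thus

$$\nu\le\kappa+\sum_U(b_u-a_u)_++b_0-\omega .$$

Insert this into (19) and take $q=\lceil\log d\rceil$. Since $(2qb)!^{1/q}d^{\kappa/q}=d^{o(1)}$, the lemma follows. ■

**The diagrams that are not small.** Call a matched pair *backward* if its out-port has a strictly earlier time than its in-port. A pair at node $0$ is backward. Let $n_{\rm back}$ be the number of backward pairs, and let $\phi_u$ be the number of other pairs at the sample node $u$.

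Time increases strictly along wires, so every loop contains a backward pair. Also, no in-port of the earliest gate of a node belongs to a backward pair. Consequently

$$n_{\rm loop}\le n_{\rm back},\qquad b_u+\phi_u\ge a_u .\tag{20}$$

Combining (18), (20) and Lemma 10 gives $w_D\le1$ and

$$\big(\mathbb E\|W_D\|^q\big)^{2/q}\le d^{\,-2(n_{\rm back}-n_{\rm loop})-\sum_U\phi_u-\omega+o(1)}\tag{21}$$

for every fixed $q$. Call $D$ *tight* if $n_{\rm back}=n_{\rm loop}$, $\omega=0$, and $\phi_u=0$ for all $u\in U$. By (21), every other diagram has norm at most $d^{-1/2+o(1)}$ in $L^q$.

**Lemma 11** *If $D$ is tight and $U\ne\emptyset$, then some $u\in U$ has $a_u$ edges coming directly from inputs, or $a_u$ edges going directly to outputs.*

**Proof:** In a tight diagram every backward pair lies on a loop. Time therefore increases strictly along every edge. Since $\phi_u=0$ on $U$, the in-ports of the earliest gate of each $u\in U$ are unmatched. So are the out-ports of its latest gate.

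Suppose that some nodes of $U$ cannot be reached from node $0$ by a directed path. Among them, choose the one containing the earliest gate. An edge entering this gate cannot start at node $0$, or at a node reachable from node $0$. By the choice of gate, it cannot start at an unreachable node either. All these edges therefore start at inputs.

Otherwise, every node of $U$ is reachable from node $0$. Since $\omega=0$, none has an edge into node $0$. Choose the node of $U$ containing the latest gate. All edges leaving this gate must end at outputs. ■

**Elimination.** Let $D$ and $u$ be as in Lemma 11. Sum $W_{D'}$ over all diagrams $D'$ obtained by extending the matching at $u$, including $D'=D$. By the first Wick formula, this replaces the Wick product at $u$ by the ordinary product.

For each sample $i$ assigned to $u$, the resulting term contracts $a_i$ factors of one copy of $s$ with $x_i$. This contraction vanishes, because $s$ is symmetric and $\partial_{x_i}^{a_i}s=0$. Therefore, for every $s\in H_{j-1}$,

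$$\langle s,W_Ds\rangle=-\sum_{D'\ne D}\langle s,W_{D'}s\rangle.\tag{22}$$

Fix a choice of $u$ for each tight diagram with $U\neq\emptyset$, and apply (22) repeatedly. Each substitution strictly enlarges the matching. A matching has at most $kL+1$ pairs, so there are at most $\exp(O(1+L\log(L+2)))=d^{o(1)}$ increasing chains of matchings. Thus, on $H_{j-1}$, the form (17) is a deterministic combination of diagrams, of total absolute weight at most $d^{o(1)}$. Each of these diagrams is either not tight, or tight with $U=\emptyset$.

The diagrams that are not tight contribute at most $d^{-1/2+o(1)}$ in $L^q$, uniformly over $\|s\|\le1$. Finally, consider a tight diagram with $U=\emptyset$.

- If node $0$ is dead, then $M_D$ permutes the tensor factors, and $\langle s,M_Ds\rangle=\|s\|^2$.
- If node $0$ is alive, then $\omega=0$ forces its two edges to join it to an input and an output. Its Wick product is $xx^*-I/d$, and $\langle s,M_Ds\rangle=\nu^{-1}\|\partial_xs\|^2-d^{-1}\|s\|^2$.

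Since $0\le w_D\le1$, collecting these terms gives the required $\alpha$ and $\beta$. ■

### Proof of Lemma 5

By (16), it suffices to bound $\|\sum_i(x_ix_i^*)^{\otimes a}\|$ for the samples of each exponent $a$. This is the norm of the Gram matrix $K=(\langle x_i,x_l\rangle^a)_{i,l}$. By monotonicity, we may assume that there are exactly $d^a$ such samples.

The diagonal of $K$ has norm $\max_i\|x_i\|^{2a}$, which is bounded in every fixed $L^q$. Its off-diagonal part is four times the average of the blocks $K_{J,J^c}$, padded with zeros, over all index sets $J$. Hence, for some fixed $J$,

$$\mathbb E\|K\|\le C+4\,\mathbb E\|K_{J,J^c}\|.$$

Condition on the samples in $J^c$. The rows $v_i$ of this block are then independent, and

$$\Big\|\sum_{i\in J}\mathbb E\,v_i^*v_i\Big\|\le a!\,\|K_{J^c,J^c}\|.$$

Also $\|v_i\|^2\le\|x_i\|^{2a}Y_i$, where $Y_i=d^{-a}\sum_{l\ne i}\xi_{il}^a$ and $\xi_{il}=d\,|\langle x_i,x_l\rangle|^2/\|x_i\|^2$. Unconditionally, for fixed $i$, the $\xi_{il}$ are independent standard exponential variables. Therefore

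$$\mathbb E\max_iY_i^2\le2(a!)^2+2\sum_i\operatorname{Var}Y_i\le C.$$

By Cauchy–Schwarz, $\mathbb E\max_i\|v_i\|^2\le C$.

We now use the following inequality from [21]. For independent positive semi-definite matrices $T_i$ of size $n$, and an absolute constant $C$,

$$\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\log(2n)\,\mathbb E\max_i\|T_i\|.$$

Apply it conditionally to $T_i=v_i^*v_i$ and then average. This gives $\mathbb E\|K_{J,J^c}\|^2\le C(\mathbb E\|K\|+\log d)$. Hence

$$\mathbb E\|K\|\le C+C\sqrt{\mathbb E\|K\|+\log d},$$

which implies $\mathbb E\|K\|\le C\sqrt{\log d}$. ■
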